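# The Exact Error of Hierarchical Search for Locally Private Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical search finds heavy hitters under local differential privacy by querying frequency oracles on longer and longer prefixes. For $n$ users, domain size $d$ and failure probability $\beta$, Wu and Wirth obtained error $O\big(\sqrt{n\ln d\,(1+\ln(1/\beta)/\ln n)}\big)$ in this way. Their bound has optimal order when $\beta\ge n^{-O(1)}$, but error-correcting codes do better for smaller $\beta$. We determine the best error of any hierarchical search, including its leading constant. For fixed $\varepsilon$, a large domain and a budget of $T$ prefix queries, it is

$$
\frac{1+o(1)}{\sinh(\varepsilon/2)}\sqrt{2n\ln d\cdot\frac{\ln(T/\beta)}{\ln(T/\sqrt n)}}\,.
$$

A search of the binary prefix tree attains this error in $\tilde O(n+T)$ time and $\tilde O(\sqrt n)$ memory. The matching lower bound allows any non-interactive randomizers that treat prefixes as opaque labels, any allocation of users to levels, and any search strategy. In particular, no hierarchical search with polynomially many queries improves the order of the Wu–Wirth bound.

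## 1 Introduction

Services that collect URLs or typed phrases often want the popular items without learning any one user's item. In the local model, each of $n$ users holds an element $v^{(u)}$ of $\mathcal D=\{0,1\}^D$ and sends the server one randomized report. Write $d=2^D$. For a string $s$, let $f[s]$ be the number of users whose element begins with $s$.

**Definition 1.1 ($\varepsilon$-LDP).** A randomizer $Q$ is $\varepsilon$-LDP if $Q(y\mid z)\le e^\varepsilon Q(y\mid z')$ for all inputs $z,z'$ and outputs $y$.

**Definition 1.2 (Succinct Histogram).** An element $v$ is a *heavy hitter* if $f[v]\ge\lambda$. A succinct histogram with error $\lambda$ is a list of $O(n/\lambda)$ elements with frequency estimates. With probability at least $1-\beta$, the list must contain all heavy hitters and every estimate must be within $\lambda$ of the truth.

Hierarchical methods divide the users among prefix lengths, build a frequency oracle for each length, and search the prefix tree. **TreeHist** (Bassily et al., 2017) extends prefixes one bit at a time. **HadaHeavy** (Wu and Wirth, 2022) uses an alphabet of size $\sqrt n$, spending more queries to obtain a smaller error. For very small $\beta$, neither matches the optimal error $O(\sqrt{n\ln(d/\beta)})$ of the code-based **PrivateExpanderSketch** (Bun et al., 2019).

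One could try to close the gap by backtracking, by giving some levels more users, or by designing better oracles. Existing lower bounds apply to all protocols alike, so they do not say whether such changes can succeed.

> **Research Question:** What is the smallest error that a hierarchical search can achieve with $T$ prefix queries?

The question needs a definition that prevents the last level from simply running a code-based protocol. Hierarchical methods use their oracles as black boxes, so they still work if the prefixes are renamed at random. We take this as the definition.

**Definition 1.3 (Hierarchical Protocol).** Let $H$ give independent uniform *labels*, from a finite set chosen by the protocol, to all strings of length at most $D$. Public coins, independent of $H$, give each user $u$ a level $\tau_u\in[D]$ and an $\varepsilon$-LDP randomizer $Q_u$ with finitely many outputs. The user reports a sample from $Q_u(\cdot\mid H(v^{(u)}[1:\tau_u]))$.

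The server sees the coins and the reports. It evaluates $H$ on at most $T$ adaptively chosen strings, called *queries*, and outputs at most $T$ elements. Its computation is otherwise unlimited.

This covers HadaHeavy and the prefix extending method of Wang et al. (2021). It also covers TreeHist when its pruning and estimation phases use disjoint users.

### 1.1 Our Contributions

Fix $\varepsilon>0$ and define

$$
\kappa=\sinh^2(\varepsilon/2),\qquad \lambda_0=\sqrt{2n\ln d/\kappa},\qquad W=T/\sqrt n,\qquad \ell=\ln(d/\beta).
$$

We let $n\to\infty$ with $W>1$ and

$$
\beta\to0,\qquad \ln T=o(\ln d),\qquad \ln\ell=o(\min\{\ln n,\ln W\}).\tag{1}
$$

For example, (1) holds for $T=n$, $\ln d=\ln^2 n$ and any $\beta\to0$ with $\beta\ge1/d$. The notation $\tilde O$ hides powers of $\ell$.

**Theorem 1.4.** Assume (1), and consider hierarchical protocols with $T$ queries.

**(a)** The least error of a succinct histogram is

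$$
(1+o(1))\,\lambda_0\sqrt{1+\rho_{\rm all}},\qquad \rho_{\rm all}=\frac{\ln(\sqrt n/\beta)}{\ln W}.
$$

**(b)** If each heavy hitter need only be listed with probability $1-\beta$ individually, the least error is

$$
(1+o(1))\,\lambda_0\sqrt{1+\rho_{\rm each}},\qquad \rho_{\rm each}=\frac{\ln(1/\beta)}{\ln W}.
$$

Part (a) is the formula in the abstract. The theorem has three consequences.

- **The HadaHeavy bound is tight for its class.** With $T=n$, the optimum is
$$\frac{2+o(1)}{\sinh(\varepsilon/2)}\sqrt{n\ln d\,\Big(1+\frac{\ln(1/\beta)}{\ln n}\Big)}.$$
Larger polynomial budgets change only the constant. For $\beta=n^{-\omega(1)}$, every such protocol therefore loses an unbounded factor to PrivateExpanderSketch.
- **The TreeHist bound is nearly tight for its budget.** With $\tilde O(\sqrt n)$ queries, the error is $\Omega\big(\sqrt{n\ln d\,\ln(n/\beta)/\ln\ell}\big)$. To see this, let $\ln W/\ln\ell$ grow arbitrarily slowly.
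- **Finding all heavy hitters costs a factor $\sqrt2$.** With $T=n$ and $\beta=n^{-o(1)}$, the optimum is asymptotic to $\sqrt2\,\lambda_0$ in (a) and to $\lambda_0$ in (b).

| Protocol | Prefix queries | Error for fixed $\varepsilon$ |
|---|---|---|
| TreeHist | $\tilde O(\sqrt n)$ | $O\big(\sqrt{n\ln d\,\ln(n/\beta)}\big)$ |
| HadaHeavy | $\tilde O(n)$ | $O\big(\sqrt{n\ln d\,\ln(n/\beta)/\ln n}\big)$ |
| **DebtSearch** (Section 3) | $T$ | $(1+o(1))\lambda_0\sqrt{\ln(T/\beta)/\ln W}$ |
| **Lower bound** (Section 4) | $T$ | $(1-o(1))\lambda_0\sqrt{\ln(T/\beta)/\ln W}$ |
| PrivateExpanderSketch | not hierarchical | $O\big(\sqrt{n\ln(d/\beta)}\big)$ |

*Table 1: Error of succinct histograms.*

The results are asymptotic, and we have not optimized the powers of $\ell$. The lower bound concerns non-interactive protocols with a hard query budget.

## 2 Preliminaries

By (1), $\ln n=o(\ln d)$, both values of $\rho$ are at most $\ell$, and every fixed power of $\ell$ is both $n^{o(1)}$ and $W^{o(1)}$. Throughout, $\eta\in(0,1/2)$ is fixed and $n$ is large. Constants may depend on $\varepsilon$ and $\eta$.

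### 2.1 Frequency Oracle

**Fact 2.1 (HadaOracle; Wu and Wirth, 2022).** For every $\beta'\in(0,1)$ there is a non-interactive $\varepsilon$-LDP protocol that estimates the frequency of any fixed element within $O(\sqrt{n\ln(1/\beta')})$, with probability at least $1-\beta'$. Reports have one bit. Up to factors polylogarithmic in $n$, $d$ and $1/\beta'$, the server uses time $n$ and memory $\sqrt n$, and each user and each query takes constant time.

### 2.2 Two Standard Estimates

**Lemma 2.2.** If $Z$ takes values in $[m,e^\varepsilon m]$ with $m>0$, then $\operatorname{Var}Z\le\kappa(\mathbb EZ)^2$.

*Proof.* Put $t=m/\mathbb EZ$. The inequality $\mathbb E(Z-m)(e^\varepsilon m-Z)\ge0$ gives $\operatorname{Var}Z/(\mathbb EZ)^2\le(1-t)(e^\varepsilon t-1)$. The maximum over $t$ is $(e^\varepsilon-1)^2/(4e^\varepsilon)=\kappa$. ∎

**Lemma 2.3.** Let $P=\prod_uM_u$ and $P'=\prod_uM_u(1+\zeta_u)$ be product distributions with $\max_u\|\zeta_u\|_\infty=o(1)$. Suppose $\sum_u\mathbb E_{M_u}\zeta_u^2\le(2+o(1))t$ and $t\to\infty$. Then $P'[dP'/dP>e^{(1+c)t}]=o(1)$ for every fixed $c>0$.

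*Proof.* We have $\mathbb E_{M_u}\zeta_u=0$. By Taylor expansion, under $P'$ the variable $\ln(1+\zeta_u)$ has mean $(\frac12+o(1))\mathbb E_{M_u}\zeta_u^2$ and second moment $(1+o(1))\mathbb E_{M_u}\zeta_u^2$. Apply Chebyshev's inequality to the sum. ∎

## 3 Succinct Histogram

**Theorem 3.1.** Let $\rho\in\{\rho_{\rm all},\rho_{\rm each}\}$ and $\lambda=(1+\eta)\lambda_0\sqrt{1+\rho}$. There is a hierarchical protocol with $T$ queries, **DebtSearch**, with the following guarantee. For every dataset there is an event $\mathcal G$, of probability at least $1-\beta/2$, such that:

1. on $\mathcal G$, the output has at most $3n/\lambda$ elements, each with estimation error $o(\lambda)$;
2. for each heavy hitter $v$, $\Pr[\mathcal G\text{ holds and }v\text{ is not output}]\le W^{-\rho}/2$.

Each user takes $\tilde O(1)$ time and reports $O(1)$ bits. The server uses $\tilde O(n+T)$ time and $\tilde O(\sqrt n)$ memory.

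There are at most $n/\lambda\le\sqrt n$ heavy hitters, so Theorem 3.1 gives both upper bounds of Theorem 1.4.

The analysis needs only that $H$ is injective, which holds with probability $1-o(\beta)$ for labels of $O(\ell)$ bits. We therefore identify strings with their labels. An implementation can take $H$ to be the identity.

### 3.1 DebtSearch

**Parameters.** Choose a constant $\gamma\in(0,1)$ with $(1+2\gamma)/(1-\gamma)^2<1+\eta$. Let $W_1=W/\ell^2$, and define $\rho_1$ by $W_1^{-\rho_1}=W^{-\rho}/(2D^2)$. Then $1+\rho_1=(1+o(1))(1+\rho)$. Set

$$
\sigma^2=\frac{D}{(1-\gamma)^4\kappa n},\qquad
\alpha=\sigma\sqrt{2(1+\rho_1)\ln2},\qquad
\mu=\frac{\alpha}{1+\rho_1},
$$

$$
\theta=\frac{\alpha+\mu}2,\qquad B=\frac{\sigma^2\ln W_1}{\mu}.
$$

These choices give $\alpha\mu=2\sigma^2\ln2$ and $\lambda\ge(1+2\gamma)\alpha n$. Also $\alpha=\Omega(\sqrt{D/n})$ and $\alpha=O(\ell/\sqrt n)$. Write $p(s)=f[s]/n$.

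**Frequency Oracles.** Each user is independently held out with probability $\gamma$. The held-out users run HadaOracle on their full elements, with $\beta'=\beta/T^2$. The remaining users build the following oracle, whose construction is deferred to Section 3.3.

**Lemma 3.2.** There is an oracle $\hat p$ for nonempty prefixes, within the resource bounds of Theorem 3.1 and with query time $\tilde O(1)$, whose hash functions are *good* with probability $1-o(\beta)$. Conditioned on any good hash functions, there are random variables $\xi(s)$ with these properties.

**(i)** With probability $1-o(\beta)$, every $s$ satisfies
$$\min\{p(s),\ell^4\alpha/2\}\le\hat p(s)-\xi(s)\le p(s)+\gamma\alpha.$$

**(ii)** If $\mathcal S$ has at most $\lceil\ell\rceil$ strings of each length and $|t|\le\alpha/\sigma^2$, then
$$\mathbb E\exp\Big(t\sum_{s\in\mathcal S}\xi(s)\Big)\le\exp\big(t^2\sigma^2|\mathcal S|/2\big).$$

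**Search Strategy.** The empty string has *debt* $\Delta=0$. A string $s$ with parent $s'$ has debt

$$
\Delta(s)=\max\{0,\ \Delta(s')+\theta+2\gamma\alpha-\hat p(s)\}.
$$

Call $s$ *alive* if it and all its prefixes have debt at most $B$. The server explores the alive strings depth first, and aborts if it needs more than $T$ queries. At each alive $v$ of length $D$, it divides the HadaOracle estimate by $\gamma$. It outputs $v$ with this estimate if the result is at least $\lambda/2$.

### 3.2 Analysis

A *segment* is a set of consecutive prefixes of one string. The debt of $s$ is the largest sum of $\theta+2\gamma\alpha-\hat p$ over a possibly empty segment ending at $s$.

*Proof of Theorem 3.1.* Fix good hash functions, and let $\mathcal G_0$ be the event in Lemma 3.2(i).

*Heavy hitters stay alive.* On $\mathcal G_0$, every nonempty prefix $s$ of a heavy hitter $v$ has $\hat p(s)\ge(1+2\gamma)\alpha+\xi(s)$. If $v$ is not alive, then one of its at most $D^2$ segments, say of length $j$, satisfies

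$$
-\sum\xi(s)>B+j(\alpha-\mu)/2.
$$

Apply (ii) and Markov's inequality with $t=-(\alpha-\mu)/\sigma^2$. The terms in $j$ cancel, leaving probability at most $e^{-(\alpha-\mu)B/\sigma^2}=W_1^{-\rho_1}$. A union bound over segments gives $W^{-\rho}/2$.

*Few strings are alive.* Call $s$ *light* if $p(s)\le\gamma\alpha$. The strings that are not light are closed under taking prefixes, and their number is

$$K\le1+D/(\gamma\alpha)=O(\sqrt{nD}).$$

Let $N$ count the alive light strings, and let $r=\lceil\ell\rceil$. We bound the $r$-th moment of $N$.

Given light strings $s_1,\dots,s_r$, let $I_i$ consist of the light prefixes of $s_i$ that are not prefixes of any of $s_1,\dots,s_{i-1}$. The $I_i$ are disjoint, and each is a possibly empty segment ending at $s_i$. Let $\mathcal S$ be their union.

If $\mathcal G_0$ holds and $s_i$ is alive, then $\sum_{I_i}\xi\ge\theta|I_i|-B$. By (ii) with $t=\mu/\sigma^2$, the probability that this holds for every $i$ is at most

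$$
\exp\big(trB-|\mathcal S|(t\theta-t^2\sigma^2/2)\big)=W_1^r\,2^{-|\mathcal S|}.
$$

Given the earlier strings, at most $(K+rD)2^j$ choices of $s_i$ have $|I_i|=j$. Indeed, $s_i$ adds $j$ bits to a string that is not light or is a prefix of an earlier string. Hence

$$
\mathbb E[N^r\mathbf 1_{\mathcal G_0}]\le\big((K+rD)(D+1)W_1\big)^r.
$$

By Markov's inequality, outside an event of probability $o(\beta)+e^{-r}=o(\beta)$, the search needs at most

$$2(K+N)=O(\ell^{3/2}\sqrt n\,W_1)=o(T)$$

queries. It then does not abort.

*The final estimates are accurate.* Given the set of held-out users, HadaOracle is independent of the search. Apply Fact 2.1 to its at most $T$ queries. Apply Hoeffding's inequality to the held-out counts of the at most $n$ elements that occur. With probability $1-o(\beta)$, all final estimates have error $O(\sqrt{n\ln(T/\beta)})$. This is $o(\lambda)$, because

$$
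(1+\rho)\ln d\ \ge\ \ln d+\ln(1/\beta)\frac{\ln d}{\ln W}=\omega(\ln(T/\beta)).
$$

In that case every alive heavy hitter is output, and every output element has frequency at least $\lambda/3$. Let $\mathcal G$ be the event that the hash functions are good, $\mathcal G_0$ holds, the search does not abort, and the final estimates are accurate. ∎

### 3.3 The Prefix Oracle

*Proof of Lemma 3.2.*

**Randomizer.** For $S\subset\mathbb F_2^q$ of density $\pi$, define

$$
\varphi(x)=\frac{\exp(\varepsilon\mathbf 1[x\in S])}{1+\pi(e^\varepsilon-1)}-1.
$$

For uniform $x$, this has mean zero and mean square

$$\kappa'=\frac{\pi(1-\pi)(e^\varepsilon-1)^2}{(1+\pi(e^\varepsilon-1))^2},$$

which equals $\kappa$ at $\pi=1/(e^\varepsilon+1)$. Fix a constant $q$ and a set $S$ with $\kappa'\ge(1-\gamma)\kappa$.

A user $u$ holding $z\in\mathbb F_2^m$ receives their own public uniform $q\times m$ binary matrix $A$. The user draws $x$ with probability $2^{-q}(1+\varphi(x))$ and reports $y=Az+x$. This is $\varepsilon$-LDP.

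Define the bounded score $\psi_u(z')=\varphi(y+Az')/\kappa'$. The images under $A$ of distinct nonzero vectors are uniform and pairwise independent. Therefore

$$
\mathbb E\psi_u(z')=\mathbf 1[z'=z],\qquad
\mathbb E\psi_u(z')^2=\frac1{\kappa'}\ \ (z'\ne z),\qquad
\mathbb E\psi_u(z')\psi_u(z'')=0\ \ (z'\ne z'').\tag{2}
$$

**Sketch.** Let $R=\lceil\ell^6\rceil$, $\Gamma=\ell^4\alpha$ and $\sqrt n\le2^m<2\sqrt n$. For each $(\tau,i)\in[D]\times[R]$, independently draw a pairwise independent hash function $h_{\tau,i}$ into $\mathbb F_2^m$.

Each user who is not held out joins a uniform pair $(\tau,i)$, so each pair has probability $\nu=(1-\gamma)/(DR)$. The user applies the randomizer to $h_{\tau,i}(v^{(u)}[1:\tau])$. For a *cell* $c=(\tau,i,z)$, let

$$
Y_c=\frac1{\nu n}\sum_{u\text{ in }(\tau,i)}\psi_u(z).
$$

Given the hash functions, its mean $M_c$ is the fraction of all users whose length-$\tau$ prefix hashes to $z$. A string $s$ of length $\tau$ has the $R$ cells $(\tau,i,h_{\tau,i}(s))$. Define $\hat p(s)$ as the average of $\min\{Y_c,\Gamma\}$ over these cells.

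Expanding $\varphi$ in characters, each report makes at most $2^q$ updates to a table of size $2^m$. One fast Hadamard transform per table then gives all the $Y_c$. This proves the resource bounds.

**Good hash functions.** We require two conditions:

- for every $s$, the average of $\min\{M_c-p(s),2\Gamma\}$ over its cells is at most $\gamma\alpha$;
- any two distinct strings share at most $\ell^2$ cells.

In the first condition, the terms are independent, lie in $[0,2\Gamma]$, and have mean at most $n^{-1/2}=o(\alpha)$. In the second, the expected number of shared cells is less than one. Chernoff bounds give failure probability $e^{-\Omega(\ell^2)}$ for each string or pair. A union bound gives $o(\beta)$.

**Property (i).** Let $\xi(s)$ be the average of $(Y_c-M_c)\mathbf 1[M_c\le2\Gamma]$ over the cells of $s$.

Each $Y_c$ is a sum of independent terms of size $O(DR/n)$, with variance $O(DR/n)=O(R\alpha^2)$. By Bernstein's inequality, $|Y_c-M_c|>\Gamma/2$ has probability $e^{-\Omega(\ell^2)}$. So with probability $1-o(\beta)$, no cell deviates that much. Checking the cases $M_c\le2\Gamma$ and $M_c>2\Gamma$ then gives

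$$
\min\{M_c,\Gamma/2\}\ \le\ \min\{Y_c,\Gamma\}-(Y_c-M_c)\mathbf 1[M_c\le2\Gamma]\ \le\ \min\{M_c,2\Gamma\}.
$$

Average over the cells of $s$, using $M_c\ge p(s)$ and the first condition.

**Property (ii).** Write $\sum_{s\in\mathcal S}\xi(s)=\sum_cw_c(Y_c-M_c)$. The second condition gives

$$\|w\|_2^2\le|\mathcal S|(R+\lceil\ell\rceil\ell^2)/R^2=(1+o(1))|\mathcal S|/R.$$

Let $Z_u$ be user $u$'s contribution to $\sum_cw_cY_c$. The $Z_u$ are independent. Since $w$ is supported on cells with $M_c\le2\Gamma=o(1)$, (2) gives

$$
\sum_u\mathbb EZ_u^2\le\frac{\|w\|_2^2}{\nu n}\Big(\frac1{\kappa'}+o(1)\Big)\le(1+o(1))(1-\gamma)^2\sigma^2|\mathcal S|.
$$

Also $|Z_u|=O(\ell D/n)$, so $|tZ_u|=O(\ell\alpha)=o(1)$. Hence $\mathbb Ee^{t(Z_u-\mathbb EZ_u)}\le\exp((\frac12+o(1))t^2\mathbb EZ_u^2)$. Multiplying over $u$ proves (ii). ∎

### 3.4 Comparison With Previous Approaches

TreeHist and HadaHeavy discard a prefix after one low estimate. DebtSearch accumulates evidence along a path, as sequential decoders do (Fano, 1963). The debt is the CUSUM statistic of Page (1954). Because it never falls below zero, a very frequent prefix cannot pay for a large fruitless search beneath it.

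The randomizer is a variant of optimized local hashing (Wang et al., 2017) and PI-RAPPOR (Feldman and Talwar, 2021). Feldman et al. (2022) also combine optimal variance with fast decoding. Our search additionally needs the joint tail bound in Lemma 3.2(ii).

## 4 Lower Bound

**Theorem 4.1.** Let $\lambda\le(1-\eta)\lambda_0\sqrt{1+\rho}$, and consider any hierarchical protocol with $T$ queries.

**(a)** If $\rho=\rho_{\rm all}$, then on some dataset it misses at least one heavy hitter with probability greater than $\beta$.

**(b)** If $\rho=\rho_{\rm each}$, then on some dataset it misses a particular heavy hitter with probability greater than $\beta$.

We plant about $\sqrt n$ heavy hitters and equally many *decoys*. A decoy is a frequent prefix that weakens over a window of levels and then disperses. Following one through the window takes more than $W$ queries, so the server cannot follow them all. With probability much greater than $\beta$, noise makes some heavy hitter look like a decoy.

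### 4.1 Hard Instance

**Notation.** The parameters of Section 3 are not used here. Include the server's coins in the public coins, and let $U$ be uniform on $\mathcal D$. For signed measures $\nu,\nu'$ on $\mathcal D$, define

$$
Q_u\nu(y)=\sum_v\nu(v)\,Q_u(y\mid H(v[1:\tau_u])),\qquad
\langle\nu,\nu'\rangle_u=\sum_y\frac{Q_u\nu(y)\,Q_u\nu'(y)}{Q_uU(y)},
$$

and $\|\nu\|_u^2=\langle\nu,\nu\rangle_u$.

Privacy gives $|Q_u\nu|\le e^\varepsilon\|\nu\|_1Q_uU$. So if $\nu$ has total mass one and $\|\nu-U\|_1=o(1)$, then $Q_u\nu$ is a probability distribution equal to $(1+o(1))Q_uU$ pointwise. We say that user $u$ *sees* $\nu$ if their report is drawn independently from $Q_u\nu$. Every measure seen below is of this kind.

**The case $\rho<\eta$.** Here $\lambda\le(1-\eta/2)\lambda_0$, and the usual planted-element argument suffices. Let $X$ be the point mass at a uniform $x$. Draw the users independently from $U+\alpha(X-U)$, where $\alpha=(1-\eta/4)\lambda_0/n$. Then $x$ is a heavy hitter with probability $1-o(1)$.

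By Lemma 2.2 and Markov's inequality, with probability at least $\eta/5$ we have

$$\sum_u\|X-U\|_u^2\le(1+\eta/4)\kappa n.$$

On this event, Lemma 2.3 bounds the likelihood ratio against uniform data by $d^{1-\eta/5}$, except with probability $o(1)$. Under uniform data the output is independent of $x$. So the probability that the event holds and $x$ is output is at most $o(1)+d^{1-\eta/5}T/d=o(1)$. Thus $x$ is missed with constant probability, and both claims follow from $\beta\to0$.

**Parameters.** From now on $\rho\ge\eta$. Set $r=(1-\eta)\rho\ge\eta/2$ and

$$
\alpha=\frac{\lambda_0}n\sqrt{1+r},\qquad \mu=\frac\alpha{1+r},\qquad \delta=\alpha-\mu,
$$

$$
k=\Big\lfloor\frac1{\ell\alpha}\Big\rfloor,\qquad
h=\Big\lceil\Big(1+\frac\eta2\Big)\frac{1+r}r\log_2W\Big\rceil.
$$

Then $\lambda\le\sqrt{1-\eta}\,\alpha n$ and $n\alpha^2=O(\ell^2)$. Also $\sqrt n/\ell^3\le k\le\sqrt n$ and $h=O(\ln W)=o(D)$.

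There are $(1-o(1))D/h$ disjoint intervals $(a,b]$ of $h$ levels with $a\ge\log_2n$ and $b<D$. Fix one, the *window*, whose expected number of users is at most $(1+o(1))nh/D$. Users with $\tau_u\le a$ are *early*, and users with $\tau_u>b$ are *late*.

**Data.** Draw $x_1,\dots,x_{2k}$ uniformly from $\mathcal D$, conditioned on their *roots* $x_j[1:a]$ being distinct. Call $x_j[1:b]$ the *gate* of $j$. Let $A_j$ and $B_j$ be uniform on the extensions of the root and of the gate, respectively. Let $X_j$ be the point mass at $x_j$. For $g\in\mathbb R^k$, put

$$
p(g)=(1-4k\alpha)U+2\alpha\sum_{j\le2k}A_j+\sum_{j\le k}(\alpha+g_j)(X_j-A_j)+\mu\sum_{j>k}(B_j-A_j).
$$

The indices $j>k$ are the decoys. Window users have $Q_uX_j=Q_uB_j$, and early users have $Q_uX_j=Q_uB_j=Q_uA_j$.

Let $w=1/(\ell\sqrt n)$. Draw the $g_j$ independently with density $w^{-1}\cos^2(\pi t/2w)$ on $[-w,w]$. In the real experiment $P$, the users' elements are independent samples from $p(g)$. This dataset is independent of $H$ and the public coins. By a Chernoff bound, $x_1,\dots,x_k$ are all heavy hitters except with probability $ke^{-\Omega(n\alpha)}=o(\beta)$.

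Let $\omega$ consist of the public coins, $H$ and all the $x_j$. Call $j$, or its gate, *faint* if

$$
\mathcal E_j:=\sum_{u\text{ in window}}\|B_j-A_j\|_u^2\ \le\ \mathcal E^*:=(1+\eta^2/20)\,\kappa nh/D.
$$

Fix $H$ and the coins. For a window user, the variable $Q_uB_j(y)$ has mean $Q_uU(y)$, and its conditional mean given the root is $Q_uA_j(y)$. Lemma 2.2 thus gives $\mathbb E\|B_j-A_j\|_u^2\le\kappa$. Averaging over $H$ and the coins, Markov's inequality shows that each $j$ is faint with probability at least $c_0:=\eta^2/21$.

Substituting the parameters gives

$$
\tfrac12\mu^2\mathcal E^*=\frac{1+\eta^2/20}{1+r}\,h\ln2\ \le\ h\ln2-(1+\eta/3)\ln W,\tag{3}
$$

$$
\tfrac12\delta^2\mathcal E^*=\frac{(1+\eta^2/20)\,r^2}{1+r}\,h\ln2\ \le\ (1-\eta/3)\,\rho\ln W.\tag{4}
$$

For (3), use $r-\eta^2/20\ge(1-\eta/10)r$ and $(1+\eta/2)(1-\eta/10)\ge1+\eta/3$. For (4), use $(1+\eta/2)(1-\eta)\le1-\eta/2$.

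**Two Auxiliary Experiments.** Fix $i\le k$. Let $e_i$ be the $i$-th unit vector, and let $g^0$ be $g$ with coordinate $i$ set to zero. Both experiments draw $\omega$ and $g$ as in $P$.

In $P_i^*$, early and window users see $p(g^0-\delta e_i)$, and late users see $p(g^0)+\delta(A_i-U)$. Up to level $b$, the element $x_i$ now looks exactly like a decoy.

The second experiment handles randomizers that correlate the noise on different heavy hitters. Define the $k\times k$ Gram matrix

$$
G_{jj'}=\delta^2\sum_{u\text{ in window}}\langle B_j-A_j,\ B_{j'}-A_{j'}\rangle_u.
$$

Let $\Pi$ be the orthogonal projection onto its eigenvectors with eigenvalue greater than $\ell^7$. In $P_i$, window users see $p(g-\delta(I-\Pi)e_i)$, and all other users see $p(g)$.

### 4.2 Analysis

We state two lemmas, derive the theorem, and then prove the lemmas.

**Lemma 4.2.** Uniformly in $i$, $P_i^*[i\text{ is faint and }x_i\text{ is output}]=o(1)$.

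**Lemma 4.3.** As distributions of $\omega$ and the reports, $\frac1k\sum_{i\le k}\mathrm{TV}(P_i,P_i^*)=o(1)$.

*Proof of Theorem 4.1.* Condition on $\omega$ and $g$. The likelihood ratio of $P_i$ to $P$ is $L_i=\prod_{u\text{ in window}}(1+\zeta_{u,i})$, where

$$
\zeta_{u,i}=-\delta\sum_{j\le k}(I-\Pi)_{ji}\frac{Q_u(B_j-A_j)}{Q_up(g)},\qquad
\|\zeta_{u,i}\|_\infty=O(\delta\sqrt k)=o(1).
$$

Let $\tilde G_{ij}=\sum_u\mathbb E_P\,\zeta_{u,i}\zeta_{u,j}$. Since $Q_up(g)=(1+o(1))Q_uU$,

$$
0\preceq\tilde G\preceq(1+o(1))(I-\Pi)G(I-\Pi).
$$

Thus $\tilde G$ has operator norm at most $2\ell^7$, and $\tilde G_{ii}\le(1+o(1))\delta^2\mathcal E_i$.

Put $L^*=W^{(1-\eta/4)\rho}$. By (4) and Lemma 2.3, $P_i[L_i>L^*]=o(1)$ whenever $i$ is faint. Averaging over $\omega$ and $g$ and applying Lemmas 4.2 and 4.3, we obtain

$$
\frac1k\sum_{i\le k}P_i[x_i\text{ is not output},\ L_i\le L^*]\ \ge\ c_0-o(1).\tag{5}
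$$

*Part (b).* If the claim fails, then $P[x_i\text{ is not output}]\le2\beta$ for every $i$. The left side of (5) is then at most $2\beta L^*=2\beta^{\eta/4}=o(1)$, a contradiction.

*Part (a).* Let $F$ be the event that some $x_i$ with $i\le k$ is not output. If the claim fails, then $P[F]\le2\beta$.

Condition on $\omega$ and $g$ again, and join $i\ne j$ by an edge when $\tilde G_{ij}>1$. Each row of $\tilde G$ has squared norm at most $4\ell^{14}$. The graph therefore has a proper colouring with at most $\chi=4\ell^{14}+1$ colours. For distinct $i,j$ in one colour class $\mathcal C$,

$$
\mathbb E_{P_i}L_j=\prod_u\big(1+\mathbb E_P\,\zeta_{u,i}\zeta_{u,j}\big)\le e^{\tilde G_{ij}}\le e.
$$

Let $S_{\mathcal C}=\sum_{j\in\mathcal C}L_j$ and $C_0=2e/c_0$. By Markov's inequality, $P_i[S_{\mathcal C}-L_i>C_0|\mathcal C|]\le c_0/2$. Consequently,

$$
\begin{aligned}
\sum_{i\in\mathcal C}P_i[F,\ L_i\le L^*]
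&\le\tfrac12c_0|\mathcal C|+\mathbb E_P\Big[S_{\mathcal C}\,\mathbf 1_F\,\mathbf 1\{S_{\mathcal C}\le L^*+C_0|\mathcal C|\}\Big]\\
&\le\tfrac12c_0|\mathcal C|+(L^*+C_0|\mathcal C|)\,P[F].
\end{aligned}
$$

Sum over the classes and average over $\omega$ and $g$. By (5),

$$
c_0/2-o(1)\le2\beta\,(\chi L^*/k+C_0)=O\big(\ell^{17}(\beta/\sqrt n)^{\eta/4}+\beta\big)=o(1).
$$

This is a contradiction. ∎

*Proof of Lemma 4.2.* Let $J=\{i\}\cup\{k+1,\dots,2k\}$. Condition on the following:

- the public coins, and $H$ on strings of length at most $b$;
- $x_j$ and $g_j$ for $j\notin J$;
- the unordered set of roots of $J$, and the last $D-b$ bits of $x_i$;
- $H$ on all longer strings that extend none of these roots.

Let $V$ be the set of length-$b$ extensions of these roots. Each root has one independent uniform gate in $V$. Which gate belongs to $i$ is also uniform and independent. The early and window reports depend only on the set of gates.

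*Late reports do not locate the gates.* For $z\in V$, the *block* at $z$ is the table $s\mapsto H(zs)$ over nonempty suffixes $s$. The blocks are independent and identically distributed.

In the measure seen by late users, every $A_j$ with $j\in J$ has the same coefficient $2\alpha-\mu$. So the same mass is spread uniformly below every $z\in V$. In addition, mass $\mu$ is spread uniformly below each decoy gate, and mass $\alpha$ sits at the known suffix below the gate of $i$.

The law of the late reports therefore depends only on the *special* block at the gate of $i$, the multiset of blocks at decoy gates, and the multiset of remaining blocks. We may draw these blocks and the late reports independently of the gates.

Shuffle the $k+1$ gate blocks into one pile and the other blocks into a second pile. Say that the server *touches* $z\in V$ when it first queries or outputs a proper extension of $z$. At that moment, deal $z$ the top block of the first pile if $z$ is a gate, and of the second pile otherwise. This reproduces $P_i^*$. The server outputs $x_i$ only if the special block is dealt.

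*Reduction to counting gates.* In the *dry run*, remove the special block from its pile, and stop if a gate is touched when that pile is empty. The original position $m$ of the special block is uniform on $[k+1]$ and independent of the dry run. The two runs agree until the $m$-th gate is touched. Hence

$$
P_i^*[i\text{ is faint and }x_i\text{ is output}]\le\frac{\mathbb E[\text{number of faint gates touched in the dry run}]}{k+1}.\tag{6}
$$

*Few faint gates are touched.* Let $T'=\lceil\ell T/k\rceil=W^{1+o(1)}$. At most $2T$ strings are touched, so at most $2k/\ell$ roots have more than $T'$ touched extensions. These roots contribute $o(1)$ to (6).

Fix one root. Condition also on the other gates, the piles, and the early and late reports. Its gate remains uniform among $2^h$ strings. Let $\mathcal L$ be the first $T'$ extensions of this root that the dry run would touch if none of them were treated as a gate. This list is a function of the window reports. If the actual gate is among the first $T'$ touched extensions, then it lies in $\mathcal L$.

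Let $M$ be the law of the window reports with this root's term $\mu(B_j-A_j)$ deleted. It does not depend on the gate, so under $M$ the gate lies in $\mathcal L$ with probability at most $T'2^{-h}$.

Apply Lemma 2.3 with $t$ equal to the right side of (3), noting that $(\eta/6)\ln W\le t=O(\ln W)$. For a faint gate, the likelihood ratio against $M$ is at most $2^hW^{-1-\eta/4}$, except with probability $o(1)$. So the gate is faint and in $\mathcal L$ with probability at most

$$o(1)+T'W^{-1-\eta/4}=o(1).$$

Summing over the roots shows that (6) is $o(1)$. ∎

*Proof of Lemma 4.3.* We have $\mathbb E\operatorname{tr}G\le k\delta^2\kappa n=O(k\ell^2)$. Therefore

$$
\frac1k\sum_i\mathbb E\|\Pi e_i\|_2^2=\frac{\mathbb E\operatorname{rank}\Pi}k=O(\ell^{-5}).\tag{7}
$$

Suppose the measure seen by each user $u$ changes by $\nu_u$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the reports change by $O\big((\sum_u\|\nu_u\|_u^2)^{1/2}\big)$ in total variation. We pass from $P_i$ to $P_i^*$ in four steps.

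*Step 1: given $\omega$, replace $g$ by $g-\delta\Pi e_i$.* The square root of the joint density of $g$ has directional derivative of $L^2$ norm $\pi/(2w)$ in every unit direction. By the Hellinger bound on total variation, the shift costs

$$O(\delta\|\Pi e_i\|_2/w)=O(\ell^2\|\Pi e_i\|_2).$$

By (7), this is $O(\ell^{-1/2})$ on average. Window users now see $p(g-\delta e_i)$, and late users see $p(g-\delta\Pi e_i)$. Early reports never depend on $g$.

*Step 2: let late users see $p(g)$.* The matrix $\Pi$ does not depend on labels of strings longer than $b$. Over these labels, for a late user, the variables $Q_u(X_j-A_j)(y)$ have mean zero. They are independent across $j$ because the roots are distinct.

For a fixed label $z_0$, each of these variables is $O(Q_u(y\mid z_0))$, while $Q_uU(y)\ge e^{-\varepsilon}Q_u(y\mid z_0)$. Hence

$$
\mathbb E\Big\|\sum_j\Pi_{ji}(X_j-A_j)\Big\|_u^2=O(\|\Pi e_i\|_2^2).
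$$

By (7), the average cost is $O(\sqrt n\,\delta\,\ell^{-5/2})=o(1)$.

*Step 3: replace $g$ by $g^0$.* This costs $O(\sqrt n\,w)=O(1/\ell)$.

*Step 4: add $\delta(A_i-U)$ for late users.* For such a user, $Q_uA_i(y)$ and $Q_uU(y)$ each average at least $2^h$ independent variables with the same mean. Thus $\mathbb E\|A_i-U\|_u^2=O(2^{-h})$. The cost is $O(\sqrt n\,\delta\,2^{-h/2})=O(\ell/\sqrt W)=o(1)$.

The resulting experiment is $P_i^*$. ∎

### 4.3 Comparison With Previous Approaches

That a burst of noise can force a large tree search is the idea behind the lower bound of Jacobs and Berlekamp (1967) for sequential decoding; see also Savage (1966) and Arıkan (1996). The factor $1+\rho$ is familiar from that theory. On a very noisy channel of capacity $C$, the decoding effort has Pareto exponent $\rho$ at rate $C/(1+\rho)$ (Gallager, 1968).

Those results concern one path and a given memoryless channel. Here there are many paths, and the protocol designs the channel. The decoys reduce the useful budget from $T$ to $T/\sqrt n$. Lemma 4.3 shows that slight uncertainty in the frequencies hides every strongly correlated noise direction. The heavy hitters then provide about $\sqrt n$ nearly independent chances of a burst, which turns $1/\beta$ into $\sqrt n/\beta$.

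## 5 Related Work

**Frequency Oracle.** The variance $n/\kappa$ is that of optimized local hashing (Wang et al., 2017). Its optimality for squared error is studied by Ye and Barg (2018) and Pan (2026).

**Succinct Histogram.** Bassily and Smith (2015) and Bun et al. (2019) prove lower bounds for unrestricted protocols, with no dependence on a query budget. The closest study of query budgets is by Wang et al. (2021), who tune prefix extension under a query limit using normal approximations and experiments. Cormode et al. (2021) compare hierarchical methods empirically. We know of no earlier lower bound that separates these methods from unrestricted local protocols.

In the central model, Lebeda and Wu (2027) find all frequent prefixes at the optimal single-level error. Their search is also controlled by a subcritical branching process.
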